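# Sharp limits of pair weighting in two-arm probabilistic index models for hierarchical survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete history weighting (CHW), resolved comparison weighting (RCW), and conditional tie weighting (CTW) use successively more censored pairs to fit a probabilistic index model. Fang, Cao, Mao, and Li (2026) proved that the variance of a single pair decreases in this order, and left open whether the variance of the estimator does. We show that it need not. We determine worst cases for two-arm trials with allocation $k:1$, continuous event times, and common independent censoring with survival probability $\epsilon$ at the restriction time. With known censoring, the worst-case ratio of the asymptotic variances of RCW and CHW is exactly $1+k(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$. With pooled censoring weights, RCW is never worse than CHW if and only if the trial is balanced. With Cox–Breslow weights, and tie probabilities that are known or fitted under a correct regular parametric model, the worst-case ratio of CTW to RCW is asymptotic to $c_k/\epsilon$ as $\epsilon\to0$. The constant is explicit, and $c_1=1/27$. When censoring is known and begins after time zero, every fixed unbiased pair weighting has, at some outcome distribution, at least $k+1-o(1)$ times the variance of the better of CHW and RCW. This bound is attained by RCW. Under sufficiently unbalanced allocation, the entire ordering reverses by arbitrarily large factors within a Gumbel proportional hazards family.

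**Keywords:** Asymptotic relative efficiency, conditional tie weighting, inverse probability of censoring weighting, minimax lower bound, probabilistic index model, win statistics

## 1 Introduction

A hierarchical endpoint compares two patients on death and turns to nonfatal events only if survival does not separate them (Buyse, 2010; Pocock et al., 2012). The probabilistic index model (PIM) of Thas et al. (2012) relates such comparisons to covariates. Under right censoring, inverse probability weighting recovers the comparison that full follow-up would have produced (Datta et al., 2010; Dong et al., 2020), but it can discard most pairs. Fang and Li (2026a) introduced conditional tie weighting to retain more of them. Fang, Cao, Mao, and Li (2026), henceforth Fang et al., developed three weighted PIM equations, CHW, RCW, and CTW. Their Theorem 2 shows that the variance of one pair contribution decreases from each method to the next. They note that the variance of the estimator also involves overlapping pairs and nuisance estimation, and they leave its ordering open. In all of their simulations, CTW had the smallest variance.

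The closest comparisons of estimators concern outcomes measured on one individual. Blanche et al. (2023) and Overgaard (2025) showed that the best of several censoring weighted regressions depends on the censoring distribution. For pairwise outcomes, Huang et al. (2026), Li (2026), and Fang and Li (2026b) derived efficient influence functions and estimators augmented by outcome models. These results describe the efficiency bound. They do not order CHW, RCW, and CTW, bound the loss from choosing one over another, or decide whether some other pair weighting has a guaranteed gain.

We address these questions for two-arm trials with continuous event times and common independent censoring. Both inequalities in the pairwise ordering fail for the estimators. For RCW against CHW, we find the exact worst case under known and under pooled censoring weights. For CTW against RCW, we find the sharp leading constant under heavy censoring with fitted weights, and the exact order with known weights. We then prove, for known censoring that begins after time zero, that no fixed unbiased pair weighting is always as precise as both CHW and RCW, and we find the limiting minimax loss. Finally, we construct a complete reversal under unbalanced allocation and show that large losses require the arms to differ. The two-arm model is a correctly specified PIM, so each example also limits what can be proved for general regression.

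## 2 Modeling the probabilistic index in a two-arm trial

Let $(X_i,Y_i,C_i)$, $i=1,\ldots,n$, be independent and identically distributed. The arm is $X\in\{0,1\}$, with $\pi_a=P(X=a)$ and allocation ratio $k=\max(\pi_0/\pi_1,\pi_1/\pi_0)$. The outcome $Y=(D,T_1,\ldots,T_Q)$ consists of the death time $T_0=D$ and $Q\ge1$ nonfatal event times in order of priority. An event precluded by death has time $\infty$. The censoring time $C$ is independent of $(X,Y)$ and has continuous survival function $G$. For a restriction time $L$, put

$$
\epsilon=G(L)\in(0,1),\qquad \kappa=\frac1\epsilon-1,\qquad \theta=\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}.
$$

The record observed through $D\wedge C\wedge L$, including $X$, is denoted by $\mathcal O$.

With continuous event times, the hierarchy reduces to a scalar rank. If $q$ is the smallest index with $T_q<L$, set $R=qL+T_q$ and $\tau=T_q$. If there is no such index, set $R=r^*=(Q+1)L$ and $\tau=L$. Thus $\tau$ is a function of $R$. In every pair below, $i$ is treated and $j$ is a control. The paired response and its residual are

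$$
H_{ij}=I(R_i>R_j)+\tfrac12I(R_i=R_j),\qquad \mu=E(H_{ij}),\qquad h_{ij}=H_{ij}-\mu .
$$

The PIM with predictor $X_i-X_j$ and link $g$ holds with coefficient $\beta_L=g(\mu)$. Ratios of asymptotic variances do not depend on the link, so we work with $\mu$.

Let $\phi$ equal $E(h_{ij}\mid Y_i)$ for a treated individual and $E(h_{ij}\mid Y_j)$ for a control. Without censoring, the asymptotic variance is $V^F=E(\phi^2/\pi_X^2)$. We write $\mathcal P$ for the class of outcome laws with continuous event times, survivors past $L$ in both arms, and $V^F>0$.

## 3 Three censoring weighted estimators

Put $W_i(t)=I(C_i\ge t)/G(t)$ and $A_{ij}=D_i\wedge D_j\wedge L$. Let $\tau_{ij}$ be the value of $\tau$ for the member with the smaller rank, so that $\tau_{ij}\le A_{ij}$. The pair contributions are

$$
U_{ij}^{\rm CHW}=h_{ij}W_i(D_i\wedge L)W_j(D_j\wedge L),\qquad
U_{ij}^{\rm RCW}=h_{ij}W_i(A_{ij})W_j(A_{ij}), \tag{1}
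$$

$$
U_{ij}^{\rm CTW}=E(U_{ij}^{\sharp}\mid\mathcal O_i,\mathcal O_j),\qquad
U_{ij}^{\sharp}=h_{ij}W_i(\tau_{ij})W_j(\tau_{ij}). \tag{2}
$$

The fatal and genuine-tie terms of $U^\sharp_{ij}$ are observed. Each nonfatal term is an observed quantity times the indicator that all higher-priority components are tied. Conditioning replaces this indicator by the conditional tie probability. Hence (2) is the CTW contribution of Fang et al. (Section 3.3 and Appendix A3.2).

Each estimator solves $\sum_{i,j}U^\star_{ij}=0$ in $\mu$. We consider three choices of censoring weights, indexed by $\bullet$:

- **true:** the known $G$;
- **pool:** the Breslow estimator without covariates, which is asymptotically equivalent to the pooled Kaplan–Meier estimator;
- **Cox:** the Cox–Breslow estimator with covariate $X$.

The tie probabilities are either known or fitted by maximum likelihood in a correctly specified regular parametric model. We call either choice *admissible*. Let $V_\bullet^\star$ be the asymptotic variance of $\sqrt n(\widehat\mu^\star-\mu)$. Conditions C.1–C.3 in Appendix A1.1 state these assumptions formally and hold throughout.

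## 4 Asymptotic theory and limits on efficiency

Fang et al. proved that $\operatorname{Var}(U^{\rm CHW}_{ij})\ge\operatorname{Var}(U^{\rm RCW}_{ij})\ge\operatorname{Var}(U^{\rm CTW}_{ij})$. Our first result gives the exact extent to which the first inequality fails for the estimators.

**Theorem 1.** For every $k$, $Q$, and $G$,

$$
\sup_{\mathcal P}\frac{V^{\rm RCW}_{\rm true}}{V^{\rm CHW}_{\rm true}}=1+k\theta, \tag{3}
$$

$$
\sup_{\mathcal P}\frac{V^{\rm RCW}_{\rm pool}}{V^{\rm CHW}_{\rm pool}}
=\sup_{0<s_0,s_1\le1}\frac{s_0+ks_1+\kappa s_0(1-s_1)(ks_1-s_0)^2}{s_0+ks_1+\kappa s_0(1-s_1)}. \tag{4}
$$

The right side of (4) equals one if and only if $k=1$. It is at most $k^2$ and tends to $k^2$ as $\epsilon\to0$.

The loss from using RCW is therefore bounded in terms of the allocation. The loss from using CTW has no such bound. Define

$$
c_k=\max_{0\le s\le1}\frac{s^2(1-s/k)}4=
\begin{cases}k^2/27,&1\le k\le3/2,\\ (k-1)/(4k),&k\ge3/2.\end{cases}
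$$

**Theorem 2.** There is a constant $a_k$, depending only on $k$, such that the following bounds hold for every $Q$ and $G$, whichever admissible tie probabilities are used at each law. For $\bullet\in\{{\rm pool},{\rm Cox}\}$,

$$
1+c_k\kappa\ \le\ \sup_{\mathcal P}\frac{V^{\rm CTW}_\bullet}{V^{\rm RCW}_\bullet}\ \le\ 1+c_k\kappa+a_k\epsilon^{-3/4}. \tag{5}
$$

With known censoring,

$$
a_k^{-1}\epsilon^{-1/2}\ \le\ \sup_{\mathcal P}\frac{V^{\rm CTW}_{\rm true}}{V^{\rm RCW}_{\rm true}}\ \le\ a_k\epsilon^{-1/2}. \tag{6}
$$

In a balanced trial with fitted weights, the worst-case ratio is thus asymptotic to $1/(27\epsilon)$. One nonfatal component suffices to reach this leading constant. Along the laws giving the lower bound in (5), the variance of RCW tends to $V^F$, so RCW loses nothing to censoring.

We next ask whether different pair weights could guarantee an improvement. Suppose that $G$ is known and $G(t_0)=1$ for some $t_0>0$. Censoring in the simulations of Fang et al. also begins after time zero. Let $\mathcal P_0\subset\mathcal P$ contain the laws with no death in $[t_0,L]$ and no nonfatal event other than the first component.

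An *unbiased pair weighting* $S$ consists of fixed bounded functions $N_{ij}$ and $Z_{ij}$ of $(\mathcal O_i,\mathcal O_j)$ such that, under every law in $\mathcal P_0$,

$$
E(N_{ij}\mid Y_i,Y_j)=H_{ij},\qquad E(Z_{ij}\mid Y_i,Y_j)=1.
$$

Its estimator $\sum N_{ij}/\sum Z_{ij}$ has asymptotic variance $V^S$. The functions may be negative and may depend on $G$ and the allocation. The class contains CHW, RCW, Horvitz–Thompson estimators, and augmented estimators with a prespecified bounded augmentation. It also contains CTW with true tie probabilities, because $U^{\rm CTW}=U^\sharp$ on $\mathcal P_0$.

**Theorem 3.** Suppose that $G(t_0)=1$ for some $t_0>0$. If an unbiased pair weighting satisfies $V^S\le\rho_RV^{\rm RCW}_{\rm true}$ and $V^S\le\rho_CV^{\rm CHW}_{\rm true}$ throughout $\mathcal P_0$, then $\rho_R\ge1$ and

$$
\rho_C\ \ge\ 1+k\theta\left\{1-\sqrt{5(\rho_R-1)/\kappa}\right\}_+^2. \tag{7}
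$$

Consequently,

$$
1+k\theta\left(1-\sqrt{5k/\kappa}\right)_+^2
\le\inf_S\sup_{\mathcal P_0}\frac{V^S}{\min(V^{\rm CHW}_{\rm true},V^{\rm RCW}_{\rm true})}
\le1+k\theta . \tag{8}
$$

The minimax value exceeds one for every $\epsilon$ and tends to $k+1$ as $\epsilon\to0$.

Inequality (7) is a constrained risk inequality in the spirit of Brown and Low (1996). At $\rho_R=1$, it says that a weighting never worse than RCW inherits the whole loss in (3). Keeping $\rho_C$ a fixed distance below $k+1$ forces $\rho_R$ to be at least of order $1/\epsilon$. This order is correct, since CHW has $\rho_C=1$ and $\rho_R\le1/\epsilon$.

Both inequalities can fail at once in a smooth model. For $Q=1$, consider the simulation family of Fang et al. with one binary covariate,

$$
P(D>d,T_1>t\mid X=x)=\exp\left[-e^{-bx}\{(\lambda_Dd)^\alpha+(\lambda_Tt^{1.2})^\alpha\}^{1/\alpha}\right],\quad t\le d, \tag{9}
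$$

and with $G(t)=\exp\{-\lambda_C(t-1)_+\}$.

**Theorem 4.** Fix $\alpha\ge1$, $\epsilon\in(0,1)$, and $B>1$. There are values of $k,L,b,\lambda_D,\lambda_T,\lambda_C$ with $G(L)=\epsilon$ such that

$$
V^{\rm CTW}_\bullet>B\,V^{\rm RCW}_\bullet>B^2\,V^{\rm CHW}_\bullet
$$

for all three choices of censoring weights and all admissible tie probabilities.

The construction uses a strong treatment effect and a large $k$, but censoring may be arbitrarily light. Some difference between the arms is necessary.

**Proposition 1.** Suppose that the arms have the same outcome law. For all three choices of censoring weights, $V^{\rm CHW}_\bullet\ge V^{\rm RCW}_\bullet$. With true tie probabilities, $V^{\rm CTW}_\bullet\le V^{\rm RCW}_\bullet$. With any admissible tie probabilities, $V^{\rm CTW}_\bullet\le\frac43V^{\rm RCW}_\bullet$.

Appendices A2–A5 contain the proofs.

## 5 Numerical illustration

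Table 1 evaluates the formulas above. No simulation is involved.

**Table 1.** Worst-case ratios of asymptotic variances.

| Comparison | $k$ | $\epsilon=0.5$ | $\epsilon=0.25$ | $\epsilon=0.1$ |
|---|---|---|---|---|
| RCW to CHW, exact value (3) | 1 | 1.172 | 1.333 | 1.519 |
| | 2 | 1.343 | 1.667 | 2.039 |
| | 4 | 1.686 | 2.333 | 3.078 |
| CTW to RCW, lower bound in (5) | 1 | 1.037 | 1.111 | 1.333 |
| | 2 | 1.125 | 1.375 | 2.125 |
| | 4 | 1.188 | 1.563 | 2.688 |

The constant $1/27$ comes from the following balanced trial. One third of each arm dies before censoring begins, with the treated deaths occurring first. Treated survivors have no event. Every surviving control is hospitalized, half before censoring begins and half just before $L$.

The pair variances are $(14+4\epsilon^{-2})/81$ for RCW and $(16+2\epsilon^{-2})/81$ for CTW. At $\epsilon=0.1$, CTW reduces the pair variance by 48%, yet with fitted weights it increases the variance of the estimator by 33%. Under RCW, all surviving pairs have the same residual and the same evaluation time, and estimating $G$ cancels the censoring noise to first order. CTW evaluates half of these pairs earlier, which destroys the cancellation.

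## 6 Discussion

The pairwise ordering of Fang et al. does not extend to the estimators, even when every model is correct. Our results are consistent with their theorems and simulations, since the extremal laws have large differences between the arms. They show that neither the number of retained pairs nor the pair variance determines precision.

Theorem 3 concerns fixed pair functions. Estimators that learn an augmentation from the data, such as those of Fang and Li (2026b), lie outside that class and can be efficient. Our upper bounds are restricted to two arms, common censoring, and known or parametric tie probabilities. We have not determined the worst case for CTW at a fixed $\epsilon$, the sharp constant in (6), or whether $4/3$ in Proposition 1 is sharp.

## References

Birnbaum, Z. W. and Klose, O. M. (1957). Bounds for the variance of the Mann–Whitney statistic. *Ann. Math. Statist.* 28, 933–945.

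Blanche, P. F., Holt, A., and Scheike, T. (2023). On logistic regression with right censored data, with or without competing risks, and its use for estimating treatment effects. *Lifetime Data Anal.* 29, 441–482.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Stat. Med.* 29, 3245–3257.

Datta, S., Bandyopadhyay, D., and Satten, G. A. (2010). Inverse probability of censoring weighted U-statistics for right-censored data with an application to testing hypotheses. *Scand. J. Statist.* 37, 680–700.

Dong, G. et al. (2020). The inverse-probability-of-censoring weighting (IPCW) adjusted win ratio statistic. *J. Biopharm. Statist.* 30, 882–899.

Fang, X., Cao, Z., Mao, L., and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.

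Fang, X. and Li, F. (2026a). Making censored pairs count: conditional tie weighting for win statistics with hierarchical survival endpoints. arXiv:2605.26507.

Fang, X. and Li, F. (2026b). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Huang, Z. et al. (2026). Win-ratio regression for prioritized composite outcomes in observational studies. arXiv:2608.10728.

Li, Z. (2026). Semiparametric inference for marginal win odds with censored time-to-event outcomes. arXiv:2611.14785.

Overgaard, M. (2025). A comparison of Kaplan–Meier-based inverse probability of censoring weighted regression methods. arXiv:2412.07495.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Ann. Statist.* 10, 475–478.

Pocock, S. J., Ariti, C. A., Collier, T. J., and Wang, D. (2012). The win ratio. *Eur. Heart J.* 33, 176–182.

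Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 297–331. Birkhäuser.

Thas, O., De Neve, J., Clement, L., and Ottoy, J.-P. (2012). Probabilistic index models. *J. R. Stat. Soc. B* 74, 623–671.

# Appendix

## Overview of the appendix

Section A1 expresses the variances as integrals over censoring times. It uses the martingale representation of Robins and Rotnitzky (1992) and the information identity for estimated parameters (Pierce, 1982). Sections A2 and A3 bound the integrands and construct extremal laws. Section A4 proves the lower bound for arbitrary weightings. Section A5 treats the complete reversal and identical arms.

Throughout, $K=1/G$, integrals without limits run over $[0,L]$, and $\int dK=\kappa$. The $L^2$ norm is $\|\cdot\|$. The symbol $\lesssim$ hides a constant depending only on $k$. Exchanging the arms changes the sign of $h_{ij}$ and leaves all variances unchanged.

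## A1 Influence functions and variance formulas

### A1.1 Regularity conditions

**Condition C.1.** Sampling is independent, $\pi_0\pi_1>0$, and $C$ is independent of $(X,Y)$. The function $G$ is absolutely continuous, with $G(0)=1$ and $G(L)=\epsilon\in(0,1)$. All models are fitted to the records through $L$.

**Condition C.2.** Event times have no finite atoms, $P(D>L\mid X=a)>0$ for $a=0,1$, and $V^F>0$.

**Condition C.3.** The tie probabilities are known, or are fitted by maximum likelihood in a correctly specified finite-dimensional submodel of $\mathcal P$. This model for $Y$ given $X$ is differentiable in quadratic mean and satisfies Conditions J.1–J.2 of Fang et al. Those conditions require a consistent interior estimator, nonsingular information, a nondegenerate limit, and dominated derivatives of the likelihood and the CTW contribution.

### A1.2 Effects of fitting the models

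For $\star\in\{{\rm CHW},{\rm RCW},{\rm CTW},\sharp\}$, let $r^\star$ be the conditional expectation of $U^\star_{ij}$ given $(X,Y,C)$ for one member. Put $\psi^\star=r^\star/\pi_X$. By (2), $\psi^{\rm CTW}=E(\psi^\sharp\mid\mathcal O)$.

Let $\Lambda=-\log G$ and $M(t)=I(C\le t\wedge D)-\Lambda(t\wedge D\wedge C)$. Given $(X,Y)$, this is a martingale. For bounded $f=f(t,X,Y)$,

$$
E\left\{\left(\int f\,\frac{dM}{G}\right)^2\Bigm|X,Y\right\}=\int f^2I(D>t)\,dK. \tag{A.1}
$$

Let $\mathcal T_{\rm Cox}$ be the closure of the variables $\int\{a(t)+\gamma X\}dM$, with $a$ bounded and $\gamma$ real. Define $\mathcal T_{\rm pool}$ by setting $\gamma=0$, and put $\mathcal T_{\rm true}=\{0\}$. Write $\Pi_\bullet$ for projection onto $\mathcal T_\bullet$. Write $\Pi_J$ for projection onto the span of the joint model scores, with $\Pi_J=0$ for known tie probabilities.

Each joint model score is the conditional expectation, given $\mathcal O$, of a function of $(X,Y)$. Therefore

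$$
\Pi_J\xi=0\quad\text{if $\xi$ is a function of $\mathcal O$ and }E(\xi\mid X,Y)=0. \tag{A.2}
$$

In particular, $\Pi_J\Pi_\bullet=0$.

**Lemma 1.** The influence functions of CHW and RCW are $(1-\Pi_\bullet)\psi^\star$. That of CTW is

$$
(1-\Pi_J)(1-\Pi_\bullet)\psi^{\rm CTW}+\Pi_J(1-\Pi_\bullet)\psi^{\rm RCW}. \tag{A.3}
$$

*Proof.* Under C.1–C.3, Fang et al. (Theorem 1 and Appendices A4.1, A5.2, A6.4) give the influence function $\psi^\star+b_C+b_J$. Here $b_C$ is the derivative of $EU^\star_{ij}$ with respect to the log censoring survival function used in the weights, applied to its Cox–Breslow influence function $\mathcal I(t,x)$. For CTW, $b_J=\mathsf D\{E(ss^\top)\}^{-1}s$, where $s$ is the joint model score and $\mathsf D$ is the expected parameter derivative of $U^{\rm CTW}_{ij}$. Each term is zero when its model is not fitted.

Their formula for $\mathcal I(t,x)$ shows that it belongs to $\mathcal T_\bullet$, and hence so does $b_C$. For $z=\int(a+\gamma X)dM\in\mathcal T_\bullet$, the same formula gives $E\{\mathcal I(t,x)z\}=-\int_0^t(a+\gamma x)d\Lambda$. Thus $E(b_Cz)$ is the derivative of $EU^\star_{ij}$ when only the weights move along the hazard path $e^{\eta(a+\gamma x)}d\Lambda$.

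If the censoring law moves with the weights, $EU^\star_{ij}$ stays zero. The tie probabilities do not depend on the censoring law. Differentiation therefore gives $E(b_Cz)+E(\psi^\star z)=0$, so $b_C=-\Pi_\bullet\psi^\star$.

Likewise, $E_\vartheta\{U^{\rm CTW}_{ij}(\vartheta)-U^{\rm RCW}_{ij}\}=0$ for every joint model parameter $\vartheta$, with $\mu$ held fixed. Differentiation gives $\mathsf D=E\{(\psi^{\rm RCW}-\psi^{\rm CTW})s^\top\}$. Hence $b_J=\Pi_J(\psi^{\rm RCW}-\psi^{\rm CTW})$, and (A.3) follows from $\Pi_J\Pi_\bullet=0$. ∎

### A1.3 Variance formulas

Conditioning on the arm and outcome of one member, define

$$
e^{\rm CHW}(t)=\phi,\quad e^{\rm RCW}(t)=E\{h_{ij}I(A_{ij}>t)\mid X,Y\},\quad e^{\sharp}(t)=E\{h_{ij}I(\tau_{ij}>t)\mid X,Y\}.
$$

At time $t<L$, write

$$
s_a=P(D>t\mid X=a),\qquad u_a=1-s_a,\qquad p_a=\pi_as_a,\qquad w=\frac{p_0p_1}{p_0+p_1}.
$$

For a function $e$ of $(X,Y)$, let $\bar e_a=E(e\mid X=a,D>t)$ and

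$$
\sigma(e)=\sum_a\frac{s_a}{\pi_a}\operatorname{Var}(e\mid X=a,D>t),\qquad \delta(e)=\frac{\bar e_1}{\pi_1}-\frac{\bar e_0}{\pi_0}.
$$

We use two seminorms, the second of which is at most the first:

$$
\|e\|_t^2=E\{(e/\pi_X)^2I(D>t)\},\qquad
|e|_t^2=\min_{c\in\mathbb R}E\{(e/\pi_X-c)^2I(D>t)\}=\sigma(e)+w\delta(e)^2 .
$$

Put $V^\sharp_\bullet=\|(1-\Pi_\bullet)\psi^\sharp\|^2$.

**Lemma 2.** For $\star\in\{{\rm CHW},{\rm RCW},\sharp\}$,

$$
V^\star_{\rm true}=V^F+\int\|e^\star\|_t^2\,dK,\qquad V^\star_{\rm pool}=V^F+\int|e^\star|_t^2\,dK,
$$

$$
V^\star_{\rm Cox}=V^F+\min_\gamma\int\left[\sigma(e^\star)+w\{\delta(e^\star)-\gamma G\}^2\right]dK .
$$

In particular, $V^F\le V^\star_{\rm Cox}\le V^\star_{\rm pool}\le V^\star_{\rm true}$.

*Proof.* For $v\le D\wedge L$, we have $W(v)=1-\int_0^vdM/G$ almost surely. The weight of the other member has conditional mean one. Hence $r^\star=\phi-\int e^\star dM/G$. By (A.1),

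$$
\left\|\psi^\star+\int(a+\gamma X)dM\right\|^2=V^F+\int E\{(e^\star/\pi_X-aG-\gamma GX)^2I(D>t)\}\,dK .
$$

Minimize over $a(t)$ at each $t$, and then over $\gamma$, as permitted by $\mathcal T_\bullet$. ∎

**Lemma 3.** For all admissible tie probabilities, $V^{\rm CTW}_\bullet\le V^\sharp_\bullet+V^{\rm RCW}_\bullet$. If no nonfatal component other than the first occurs before $L$, then

$$
\left|(V^{\rm CTW}_\bullet)^{1/2}-(V^\sharp_\bullet)^{1/2}\right|\le2\Delta,\qquad \Delta^2=(k+1)^2P(C<D\le L)/\epsilon .
$$

*Proof.* Elements of $\mathcal T_\bullet$ are observed, so $(1-\Pi_\bullet)\psi^{\rm CTW}=E\{(1-\Pi_\bullet)\psi^\sharp\mid\mathcal O\}$. The first claim follows because the two terms of (A.3) are orthogonal.

Under the additional assumption, $\tau_{ij}\le t<A_{ij}$ holds for $t<L$ exactly when both members survive past $L$ and $T_{1i}\wedge T_{1j}\le t$. Thus $e^{\rm RCW}(t)-e^\sharp(t)=I(D>L)f(t)$, where $|f|\le1$ and $f(t)$ depends only on the arm and the history through $t$.

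The variable $\xi=\pi_X^{-1}\int f\,dM/G$ is observed, and $\Pi_J\xi=0$ by (A.2). By (A.1),

$$
\|\psi^\sharp-\psi^{\rm RCW}-\xi\|^2=E\{I(D\le L)\xi^2\}\le(k+1)^2E[I(D\le L)\{K(D)-1\}]\le\Delta^2 .
$$

Projection onto functions of $\mathcal O$ gives both $\|\psi^{\rm CTW}-\psi^{\rm RCW}-\xi\|\le\Delta$ and $\|\psi^{\rm CTW}-\psi^\sharp\|\le\Delta$. The first implies $\|b_J\|\le\Delta$. Hence (A.3) is within $2\Delta$ of $(1-\Pi_\bullet)\psi^\sharp$. ∎

## A2 Complete history and resolved comparison weighting

### A2.1 Comparisons among survivors

Fix $t<L$, and let $\nu=E(H_{ij}\mid D_i>t,D_j>t)$ and $d=\nu-\mu$. Among treated survivors, $\phi=e^{\rm RCW}+u_0(1-\mu)$. Among control survivors, $\phi=e^{\rm RCW}-u_1\mu$. Therefore

$$
\sigma(e^{\rm RCW})=\sigma(\phi),\qquad \bar e^{\rm RCW}_1=s_0d,\qquad \bar e^{\rm RCW}_0=s_1d. \tag{A.4}
$$

Also, $\bar\phi_1=u_0+s_0\nu-\mu\ge d$ and $\bar\phi_0=s_1\nu-\mu\le d$. The function $\phi$ has mean zero in each arm. It is nondecreasing in $R$ for treated individuals and nonincreasing for controls. Since $\{D>t\}=\{R>t\}$,

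$$
\bar\phi_1\ge\max(d,0),\qquad \bar\phi_0\le\min(d,0). \tag{A.5}
$$

Suppose that $d>0$. Then $\bar\phi_1>0$, which forces $u_1>0$. The variance of $\phi$ in the treated arm is at least the variance of its conditional mean given $I(D>t)$, namely $s_1\bar\phi_1^2/u_1$. Thus

$$
V^F\ \ge\ V_-:=\frac{s_1d^2}{u_1\pi_1}. \tag{A.6}
$$

Equations (A.4) and (A.5) also give

$$
\|e^{\rm RCW}\|_t^2-\|\phi\|_t^2\le\frac{s_1^2d^2}{\pi_0},\qquad \|\phi\|_t^2\ge\frac{s_1d^2}{\pi_1}. \tag{A.7}
$$

The case $d<0$ follows by exchanging the arms. If $d=0$, both seminorms of $e^{\rm RCW}$ are at most those of $\phi$. In every case,

$$
\|e^{\rm RCW}\|_t^2\le(k+1)\|\phi\|_t^2\le(k+1)V^F. \tag{A.8}
$$

### A2.2 An extremal family

Label the arms so that $\pi_1=k\pi_0$. Fix $s_1\in(0,1)$, $s_0\in(0,1]$, and a small $\eta>0$. Call a nonfatal event *early* if it is uniform on $(0,\eta)$ and *late* if it is uniform on $(L-\eta,L)$.

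- A treated individual dies uniformly on $(0,\eta/2)$ with probability $u_1$, and otherwise has no event by $L$.
- A control dies uniformly on $(\eta/2,\eta)$ with probability $u_0$. Otherwise the control survives past $L$ and has an event on the first nonfatal component, early or late with equal probability.

No other events occur. The treated member wins exactly when it survives. Hence $\mu=s_1$ and $V^F=u_1s_1/\pi_1$. For $\eta<t<L-\eta$, the integrands are as follows.

| Survivor | $e^{\rm CHW}$ | $e^{\rm RCW}$ | $e^\sharp$ |
|---|---|---|---|
| Treated | $u_1$ | $s_0u_1$ | $s_0u_1/2$ |
| Control | $0$ | $s_1u_1$ | $s_1u_1I(\text{late})$ |

The integrands are bounded, and the $dK$ measure of the remaining times vanishes as $\eta\to0$. The limiting variances can therefore be read from the table. Since $P(C<D\le L)\to0$, Lemma 3 also gives $V^{\rm CTW}_\bullet-V^\sharp_\bullet\to0$.

### A2.3 Proof of Theorem 1

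Elementary maximization gives

$$
\max_{0\le u\le1}\frac{\kappa u(1-u)}{1+\kappa u}=\theta,\quad\text{attained at }u^*=\frac{\sqrt\epsilon}{1+\sqrt\epsilon}. \tag{A.9}
$$

For $d>0$, (A.6) and (A.7) imply

$$
\frac{V^F+\kappa\|e^{\rm RCW}\|_t^2}{V^F+\kappa\|\phi\|_t^2}\le1+\frac{\pi_1}{\pi_0}\frac{\kappa u_1s_1}{1+\kappa u_1}\le1+k\theta .
$$

The final bound also holds for $d\le0$. Clear the denominator and integrate against $dK/\kappa$ to obtain the upper bound in (3). The extremal family with $s_0=1$ has limiting ratio $1+k\kappa u_1s_1/(1+\kappa u_1)$. Taking $u_1=u^*$ proves (3).

For (4), consider the ratio $(V^F+\kappa|e^{\rm RCW}|_t^2)/(V^F+\kappa|\phi|_t^2)$. Again we may assume $d>0$. Then

$$
\delta(\phi)\ge d/\pi_1,\qquad \delta(e^{\rm RCW})=d(s_0/\pi_1-s_1/\pi_0).
$$

If $\pi_1\le\pi_0$, then $|\delta(e^{\rm RCW})|\le d/\pi_1$ and the ratio is at most one. Suppose that $\pi_1=k\pi_0$ and the ratio exceeds one. It can only increase when the common term $V^F+\kappa\sigma(\phi)$ is replaced by $V_-$, and $\delta(\phi)$ by $d/\pi_1$. Since $w=\pi_1s_0s_1/(s_0+ks_1)$, the result is the fraction on the right of (4).

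That fraction equals one at $s_1=1$, so its supremum bounds the ratio in every case. Integration proves the upper bound. The extremal family has this fraction as its limiting ratio, which proves equality.

Finally, $|ks_1-s_0|\le k$, and it approaches $k$ as $s_1\uparrow1$ and $s_0\downarrow0$. For $s_1<1$, the fraction exceeds one exactly when $(ks_1-s_0)^2>1$, and it tends to $(ks_1-s_0)^2$ as $\kappa\to\infty$. The remaining claims follow. ∎

## A3 Conditional tie weighting

### A3.1 An inequality for ranks

Part (a) below is a coarse variance bound of the type studied by Birnbaum and Klose (1957). We include a proof because ties at $r^*$ must be allowed.

**Lemma 4.** Let $R_1$ and $R_0$ be independent ranks whose only possible atoms are at the maximum $r^*$, with masses $z_1$ and $z_0$. Let $H$ be their paired response, $\nu=EH$, and $v_a=\operatorname{Var}\{E(H\mid R_a)\}$.

(a) If $\min(z_0,z_1)<1/4$, then $\nu^2(1-\nu)^2\le68(v_0+v_1)$.

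(b) Let $m$ be an indicator function of the pair that vanishes on ties, and let $x_a=E\{(H-\nu)m\mid R_a\}$. For all $z_0,z_1$,

$$
Ex_a^2\le2v_a+2\nu^2(1-\nu)^2,\qquad Ex_a^2\le256(v_0+v_1).
$$

*Proof.* Put $f_a=E(H\mid R_a)$.

(a) By symmetry, assume $z_1<1/4$. Choose $r<r'<r^*$ with $P(R_1<r)=P(R_1>r')=1/4$. We have $f_1\le P(R_0<r)$ on $\{R_1<r\}$, and $f_1\ge1-P(R_0>r')$ on $\{R_1>r'\}$. Chebyshev's inequality gives

$$
P(R_0<r)\ge\nu-2\sqrt{v_1},\qquad P(R_0>r')\ge1-\nu-2\sqrt{v_1}.
$$

On these two events, $f_0\ge3/4$ and $f_0\le1/4$, respectively. Hence $|f_0-\nu|\ge1/4$ throughout at least one of them. Since $v_0\le1/4$,

$$
\min(\nu,1-\nu)\le16v_0+2\sqrt{v_1}\le8\sqrt{v_0}+2\sqrt{v_1}.
$$

The Cauchy–Schwarz inequality proves (a).

(b) Since $-\nu(1-f_a)\le x_a\le(1-\nu)f_a$, we have $|x_a|\le\nu(1-\nu)+|f_a-\nu|$. This proves the first bound. With (a), it proves the second when $\min(z_0,z_1)<1/4$.

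Otherwise, $f_1=1-z_0/2$ at $r^*$ and $f_1\le1-z_0$ elsewhere. Thus $v_1\ge z_1(1-z_1)z_0^2/4\ge(1-z_1)/256$, and similarly for $v_0$. Finally, $Ex_a^2\le Em\le(1-z_0)+(1-z_1)$. ∎

### A3.2 Upper bounds in Theorem 2

Fix $t<L$. Apply Lemma 4 to the ranks conditional on survival past $t$, with $m=I(\tau_{ij}\le t)$. Put $y_a=E(m\mid R_a)$ under the same conditional laws. Since $h_{ij}=(H_{ij}-\nu)+d$, survivors satisfy

$$
e^\sharp=e^{\rm RCW}-e'-e'',\qquad e'=s_{1-X}\,x_X,\qquad e''=d\,s_{1-X}\,y_X .
$$

Write $\chi=p_0p_1/(\pi_0\pi_1)^2$ and $J=|e^{\rm RCW}|_t$. Then

$$
J^2=\chi\left\{p_0v_1+p_1v_0+d^2\frac{(p_0-p_1)^2}{p_0+p_1}\right\},\qquad
\|e'\|_t^2=\chi(p_0Ex_1^2+p_1Ex_0^2). \tag{A.10}
$$

By (A.8), $J^2\lesssim J\sqrt{V^F}$.

**The term $e'$.** We claim that

$$
\|e'\|_t^2\lesssim J\sqrt{V^F}. \tag{A.11}
$$

Assume by symmetry that $p_1\le p_0$. Lemma 4(b) gives $\chi p_1Ex_0^2\le256J^2$. If $p_1\ge\pi_1p_0/4$, it also gives $\chi p_0Ex_1^2\lesssim J^2$, and (A.11) follows.

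Otherwise $s_1<1/4$ and $p_1<p_0/4$. The second inequality and (A.10) give $\chi p_0(v_1+d^2)\le4J^2$. The first permits Lemma 4(a) for the unconditional ranks, so $\mu^2(1-\mu)^2\le68V^F$. Since $\nu(1-\nu)\le\mu(1-\mu)+|d|$, the two bounds in Lemma 4(b) yield

$$
Ex_1^2\lesssim v_1+d^2+\min(v_0,V^F)\le v_1+d^2+\sqrt{v_0V^F}.
$$

Because $\chi\lesssim p_1$, we have $\chi p_0\sqrt{v_0}\lesssim\sqrt{\chi p_1v_0}\le J$. This proves (A.11).

**The term $e''$.** Since $0\le y_a\le1$, (A.4) gives $\|e''\|_t\le\|e^{\rm RCW}\|_t$. The variables $y_0$ and $y_1$ have the same mean. The Hoeffding decomposition gives $\operatorname{Var}(y_0)+\operatorname{Var}(y_1)\le\operatorname{Var}(m)\le1/4$. Therefore

$$
|e''|_t^2\le\tfrac14\chi d^2\max(p_0,p_1)+J^2 .
$$

The first term vanishes if $d=0$. Otherwise, relabel the arms so that $d>0$. The first term then equals $V_-\zeta$, where

$$
\zeta=\frac{(1-p_1/\pi_1)\,p_0\max(p_0,p_1)}{4\pi_0^2}.
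$$

This expression is Lipschitz in $p_1\in[0,1]$. At $p_1=p_0$ it equals $s_0^2(1-s_0\pi_0/\pi_1)/4\le c_k$. Hence $\zeta-c_k\lesssim|p_0-p_1|$.

If $\zeta>c_k$, then $\chi d^2\ge4c_kV_-$, and (A.10) gives $J^2\ge4c_kV_-(p_0-p_1)^2$. Together with $V_-\le V^F$, this shows that, whether or not $\zeta>c_k$,

$$
|e''|_t^2-c_kV^F\lesssim J\sqrt{V^F}. \tag{A.12}
$$

**Known weights.** The preceding bounds give $\|e^\sharp\|_t^2\lesssim\|e^{\rm RCW}\|_t\sqrt{V^F}$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$
V^\sharp_{\rm true}-V^F\lesssim(\kappa V^FV^{\rm RCW}_{\rm true})^{1/2}\le\sqrt\kappa\,V^{\rm RCW}_{\rm true}.
$$

Lemma 3 gives the upper bound in (6).

**Fitted weights.** By (A.11) and (A.12), $|e^\sharp|_t\le(c_kV^F)^{1/2}+b_k(V^F)^{1/4}J^{1/2}$ for a constant $b_k$. Minkowski's inequality and $\int J\,dK\le(\kappa V^{\rm RCW}_{\rm pool})^{1/2}$ give

$$
V^\sharp_{\rm Cox}\le V^\sharp_{\rm pool}\le V^F+\left\{(c_k\kappa V^F)^{1/2}+b_k(\kappa V^FV^{\rm RCW}_{\rm pool})^{1/4}\right\}^2. \tag{A.13}
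$$

It remains to show that $V^{\rm RCW}_{\rm pool}\lesssim V^{\rm RCW}_{\rm Cox}$. Let $\gamma$ be the minimizer for RCW in Lemma 2, and choose $t_1$ with $G(t_1)=(1+\epsilon)/2$. The measure $G^2dK=-dG$ gives equal mass to $[0,t_1]$ and $[t_1,L]$, and $w$ is nonincreasing. Thus

$$
\int w(\gamma G)^2dK\le2\int_0^{t_1}w(\gamma G)^2dK
\le4V^{\rm RCW}_{\rm Cox}+4\int_0^{t_1}w\,\delta(e^{\rm RCW})^2dK\lesssim V^{\rm RCW}_{\rm Cox}.
$$

The last step uses (A.8) and $K(t_1)\le2$. Consequently,

$$
V^{\rm RCW}_{\rm pool}\le2V^{\rm RCW}_{\rm Cox}+2\int w(\gamma G)^2dK\lesssim V^{\rm RCW}_{\rm Cox}.
$$

Divide (A.13) by $V^{\rm RCW}_\bullet\ge V^F$ and apply Lemma 3. The ratio in (5) exceeds $c_k\kappa$ by at most a constant multiple of $1+\kappa^{1/2}+\kappa^{3/4}\le3\epsilon^{-3/4}$. ∎

### A3.3 Lower bounds in Theorem 2

For (5), use the family in Section A2.2 with $s_0=s$ and $s_1=s/k$, where $s=\min(1,2k/3)$. Its table gives

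$$
\delta(e^{\rm RCW})=\delta(e^\sharp)=\sigma(e^{\rm RCW})=0,\qquad \sigma(e^\sharp)=\frac{s_0s_1^2u_1^2}{4\pi_0}=c_kV^F .
$$

For both fitted choices, Lemmas 2 and 3 give $V^{\rm RCW}_\bullet\to V^F$ and $V^{\rm CTW}_\bullet\to(1+c_k\kappa)V^F$ as $\eta\to0$.

For (6), put $s=\sqrt\epsilon$. A control dies uniformly on $(0,\eta/2)$, survives with an early nonfatal event, or has no event, with probabilities $1/2$, $1/4$, and $1/4$. A treated individual dies uniformly on $(\eta/2,\eta)$ with probability $1-s$, and otherwise survives with a late nonfatal event.

Then $\mu=1/2+s/4$. For $\eta<t<L-\eta$, we have $\nu=1/2$, $d=-s/4$, and $v_1=0$, so $\|e^{\rm RCW}\|_t^2\lesssim s^2$. Treated survivors have $e^\sharp=-\mu/4$, so $\|e^\sharp\|_t^2\ge s/64$. Also $V^F\ge1/8$, because $\phi+\mu$ equals one for half of the controls and zero for a quarter. As $\eta\to0$,

$$
\limsup V^{\rm RCW}_{\rm true}\lesssim1+\kappa\epsilon\le2,\qquad
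\liminf V^{\rm CTW}_{\rm true}\ge\frac18+\frac{\kappa\sqrt\epsilon}{64}\ge\frac{\epsilon^{-1/2}}{64}.\qquad∎
$$

## A4 Arbitrary unbiased pair weightings

*Proof of Theorem 3.* Label the arms so that $\pi_0=k\pi_1$, and omit the subscript "true". Let $r^S$ be the conditional expectation of $N_{ij}-\mu Z_{ij}$ given one record. The Hoeffding decomposition gives $V^S=\|r^S/\pi_X\|^2$. Since $E(r^S\mid X,Y)=\phi$,

$$
V^S=V^F+\|(r^S-\phi)/\pi_X\|^2. \tag{A.14}
$$

We use three types of outcome:

- type $\mathsf d$ dies uniformly on $(0,t_0)$ with no other event;
- type $\mathsf f$ is free of events through $L$;
- type $\mathsf l_t$ survives past $L$ and has a nonfatal event uniformly on $(t,L)$.

Let $P_*$ be the law under which each arm is half $\mathsf d$ and half $\mathsf f$.

Consider a treated record with no observed event and follow-up $c=C\wedge L$. Let $f_y(c;\mu)$ be the mean of $N_{ij}-\mu Z_{ij}-U^{\rm RCW}_{ij}$ when this record is paired with a control of type $y$. Here $\mu$ is a free argument, and $f_y$ is affine in it. Unbiasedness for a treated individual of type $\mathsf f$ gives $Ef_y(C\wedge L;\mu)=0$. Define $f'_y$ in the same way for a control record paired with a treated individual of type $y$.

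**Laws with a constant response.** Suppose that each arm has a single type and $H_{ij}$ is constant. Then $r^{\rm RCW}=0$. Mixing this law with weight $\lambda>0$ of $P_*$ gives a law in $\mathcal P_0$. Both $V^S$ and $V^{\rm RCW}$ are polynomials in $\lambda$. Letting $\lambda\to0$ in $V^S\le\rho_RV^{\rm RCW}$ shows that $r^S=0$ under the original law.

Apply this to three pairs of treated and control types.

1. The pair $(\mathsf f,\mathsf f)$ gives $f_{\mathsf f}(C\wedge L;1/2)=0$ almost surely.
2. The pair $(\mathsf l_t,\mathsf f)$ gives $f_{\mathsf f}(C;0)=0$ on $\{C<t\}$. Let $t\uparrow L$. The zero mean and $\epsilon>0$ then give $f_{\mathsf f}(L;0)=0$.
3. The pair $(\mathsf f,\mathsf d)$ gives $f_{\mathsf d}(C\wedge L;1)=0$ almost surely.

Since the functions are affine, $f_{\mathsf f}=0$ for every $\mu$. Exchanging the arms gives $f'_{\mathsf f}=0$. Moreover, $f_{\mathsf d}=(1-\mu)\xi$ for a function $\xi$ of $C\wedge L$ that does not depend on $\mu$.

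**The law $P_*$.** Here $\mu=1/2$, and $e^{\rm RCW}(t)=0$ for $t\ge t_0$. Thus $r^{\rm RCW}=\phi$. In each arm $\operatorname{Var}(\phi)=(1-2^{-3})/12$, so $V^{\rm RCW}=V^F=7/(96\pi_0\pi_1)$.

A treated individual of type $\mathsf f$ has $r^S-\phi=\xi/4$. By (A.14), $V^S\ge V^F+\|\xi\|^2/(32\pi_1)$. Hence $\rho_R\ge1$ and, since $\pi_0\ge1/2$,

$$
\|\xi\|^2\le\frac{7(\rho_R-1)}{3\pi_0}\le5(\rho_R-1). \tag{A.15}
$$

**A law favoring CHW.** Let every treated individual have type $\mathsf f$. Let a control have type $\mathsf d$ with probability $u$ and type $\mathsf f$ otherwise. Then $\mu=(1+u)/2$, and $r^{\rm CHW}=0$ in the treated arm.

In the control arm, $r^S=r^{\rm RCW}=r^{\rm CHW}$. For type $\mathsf f$, this follows from $f'_{\mathsf f}=0$ and the absence of treated deaths. For type $\mathsf d$, the record is a function of $Y$, so all three equal $\phi$. The control arm therefore contributes

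$$
V^{\rm CHW}=\frac{u(1-u)(1+\kappa u)}{4\pi_0}
$$

to $V^S$. In the treated arm, $e^{\rm RCW}=-u(1-u)/2$ for $t\ge t_0$, so $r^{\rm RCW}$ has conditional norm $u(1-u)\sqrt\kappa/2$. Also $r^S=r^{\rm RCW}+u(1-u)\xi/2$. The triangle inequality gives

$$
\frac{V^S}{V^{\rm CHW}}\ge1+k\,\frac{\kappa u(1-u)}{1+\kappa u}\left(1-\frac{\|\xi\|}{\sqrt\kappa}\right)_+^2 .
$$

Taking $u=u^*$ and using (A.9) and (A.15) proves (7).

For (8), let $\rho$ be the supremum for a given $S$. If $\rho>k+1$, the lower bound is immediate. Otherwise apply (7) with $\rho_R=\rho_C=\rho$. The right side of (7) tends to $1+k\theta>1$ as $\rho\downarrow1$, so $\rho$ is bounded away from one uniformly in $S$. The upper bound follows by taking $S$ to be RCW and applying (3). ∎

## A5 Complete reversal and identical arms

### A5.1 Proof of Theorem 4

Take $\pi_0=k\pi_1$ with $k>16$, and put $u=k^{-1/4}$. In (9), choose $\lambda_D$ and $\lambda_T$ so that

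$$
1-e^{-\lambda_D}=u,\qquad(\lambda_D^\alpha+\lambda_T^\alpha)^{1/\alpha}=\log2 .
$$

Set $L=1+\eta$ and $\lambda_C=-\eta^{-1}\log\epsilon$. Then $G(L)=\epsilon$, and $dK$ is supported on $[1,L]$.

Keep $k$ fixed, and let $\eta\to0$ and $b\to\infty$. The probabilities of a treated event by $L$ and of a control event in $(1,L]$ tend to zero. At time one, a control is dead, alive after a nonfatal event, or free of events, with probabilities $u$, $1/2-u$, and $1/2$. Hence $\mu\to3/4$ and $V^F\to1/(16\pi_0)$. Among treated survivors,

$$
e^{\rm CHW}\to0,\qquad e^{\rm RCW}\to-u/4,\qquad e^\sharp\to-1/8
$$

in mean square, uniformly over $t\in(1,L)$. Denote these limits by $\ell^\star$. Control integrands are bounded by one, so Lemma 2 gives

$$
\limsup V^\star_\bullet\le\tfrac18+2\kappa+\kappa(k+1)(\ell^\star)^2 .
$$

For a lower bound, eventually $w\ge\pi_1/4$ and $|\delta(e^\star)-(k+1)\ell^\star|\le3$. Moreover,

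$$
\kappa':=\min_\gamma\int(1-\gamma G)^2dK=\kappa-\frac{(\log\epsilon)^2}{1-\epsilon}>0,
$$

because $G$ is not constant under $dK$. The Cox formula in Lemma 2 and the triangle inequality yield

$$
\liminf(V^\star_\bullet)^{1/2}\ge\frac{(k+1)|\ell^\star|\sqrt{\kappa'}-3\sqrt\kappa}{2\sqrt{k+1}} .
$$

Since $P(C<D\le L)\to0$, Lemma 3 transfers the bounds for $V^\sharp_\bullet$ to $V^{\rm CTW}_\bullet$, uniformly over admissible tie probabilities. With $\epsilon$ fixed and $k\to\infty$, the limiting variances of CHW, RCW, and CTW are therefore of orders $1$, $\sqrt k$, and $k$. Choose $k$ large, and then $\eta$ small and $b$ large. ∎

### A5.2 Proof of Proposition 1

Let $F$ be the common law of $R$, and let $\bar F(r)=P(R>r)$. Here $h_{ij}=\frac12\operatorname{sign}(R_i-R_j)$. For a set $\mathcal B\subset[0,r^*)$, define

$$
f_{\mathcal B}(r)=E\{\operatorname{sign}(r-R)I(r\wedge R\in\mathcal B)\}=F(\mathcal B\cap[0,r))-I(r\in\mathcal B)\bar F(r).
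$$

Then $f_{\mathcal B}(R)=-\int_{\mathcal B}\bar F\,dM_R$, where $M_R$ is the counting process martingale of $R$ on the rank scale. These variables have mean zero and are orthogonal for disjoint sets.

Up to a factor $\pm1/2$ determined by the arm, $e^{\rm RCW}(t)$ equals $f_{\mathcal B}(R)$ with $\mathcal B=(t,r^*)$. The function $e^\sharp(t)$ has the same form with the subset $\{r<r^*:\tau(r)>t\}$. Both vanish when $D\le t$. Thus both have mean zero among the survivors of each arm, and $e^\sharp$ is orthogonal to $e^{\rm RCW}-e^\sharp$ within each arm. By (A.1),

$$
\Pi_\bullet\psi^{\rm RCW}=0,\qquad E(\psi^{\rm RCW}\psi^\sharp)=\|\psi^\sharp\|^2 .
$$

Lemma 2 and (A.4) give $V^{\rm RCW}_\bullet=V^F+\int\sigma(\phi)\,dK\le V^{\rm CHW}_\bullet$.

Put $x=\psi^{\rm RCW}$ and $y=(1-\Pi_\bullet)\psi^{\rm CTW}$. Since $x$ is observed and orthogonal to $\mathcal T_\bullet$, we have $E(xy)=\|\psi^\sharp\|^2\ge\|y\|^2$. It follows that $\|y-x/2\|\le\|x\|/2$. In particular $\|y\|\le\|x\|$, which is the claim for true tie probabilities.

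For fitted tie probabilities, write $\|(1-\Pi_J)x\|=z\|x\|$ with $0\le z\le1$. Then $\|(1-\Pi_J)y\|\le(1+z)\|x\|/2$. By (A.3),

$$
V^{\rm CTW}_\bullet\le\left\{\tfrac14(1+z)^2+1-z^2\right\}\|x\|^2\le\tfrac43V^{\rm RCW}_\bullet .\qquad∎
$$
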